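# On the Critical Layer Width of SET-Adam: Down-Scaling Makes the Adaptive Stepsizes Bistable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adam regulates itself: when a coordinate oscillates, its second momentum grows and its stepsize falls. SET-Adam multiplies the second momentum of each layer by the squared cosine of its angle with the all-one vector. We ask whether the problem still determines the stepsizes at which the optimizer settles. The answer depends on the number $n$ of parameters in the layer. On the noisy quadratic model, SET-Adam has a unique stationary state for every problem if and only if $n\le 21$. For each $n\ge22$ there are strongly convex problems with two stable states, and each state holds the stochastic iteration for $\exp(\Omega(1/(1-\beta_2)))$ steps. For arbitrary Hessians, the stationary preconditioner of RMSProp at the edge of stability always stays unique under down-scaling if and only if $n\le10$. In wide layers the two states can be far apart: one outlying gradient can raise the mean squared gradient of a stiff coordinate by a factor of order $n$ for an exponentially long time. With the factor $\cos^p$, this failure to recover occurs exactly when $p>1$.

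## I. Introduction

Adam [1] and many of its extensions update the parameters $\boldsymbol\theta\in\mathbb R^n$ of a layer by

$$
\begin{aligned}
\boldsymbol m_t&=\beta_1\boldsymbol m_{t-1}+(1-\beta_1)\boldsymbol g_t,\qquad
\boldsymbol v_t=\beta_2\boldsymbol v_{t-1}+(1-\beta_2)\boldsymbol g_t^2,\\
\boldsymbol\theta_t&=\boldsymbol\theta_{t-1}-\frac{\eta}{1-\beta_1^t}\,\frac{\boldsymbol m_t}{W(\hat{\boldsymbol v}_t)},\qquad
\hat{\boldsymbol v}_t=\frac{\boldsymbol v_t}{1-\beta_2^t},
\end{aligned}\tag{1}
$$

where $\boldsymbol m_0=\boldsymbol v_0=\boldsymbol 0$ and the operations are elementwise. Adam takes $W_i(\boldsymbol v)=\sqrt{v_i}+\epsilon$. To make the stepsizes $1/W_i$ more uniform, Zhang [2] proposed SET-Adam, in which

$$
W_i(\boldsymbol v)=w_i-\tau\min_jw_j,\qquad w_i=\sqrt{\gamma(\boldsymbol v)v_i+\epsilon},\qquad
\gamma(\boldsymbol v)=\Big(\frac{\|\boldsymbol v\|_1}{\sqrt n\,\|\boldsymbol v\|_2}\Big)^p .\tag{2}
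$$

The *down-scaling* factor $\gamma$ equals $\cos^p(\angle\boldsymbol v\boldsymbol 1)$. SET-Adam uses $p=2$ and $\tau=1/2$. The choice $p=4$ was also tried in [2] and was rejected on empirical grounds.

The stepsizes in (1) are part of a feedback loop. They depend on the gradients, whose size depends in turn on how strongly the stepsizes make the iterates oscillate. Cohen et al. [3] observed that this loop drives Adam to an edge of stability. For RMSProp, the central-flow analysis of [4] identifies the state in which the loop balances as the solution of a convex program. The loop has since been modelled for Adam in [5] and analysed on quadratics in [6]. It can produce limit cycles [7] and loss spikes [8], [9]. For Adam and RMSProp the feedback is always negative, since raising $v_i$ lowers the $i$th stepsize.

Down-scaling can reverse this sign. A dominant coordinate that grows turns $\boldsymbol v$ away from $\boldsymbol 1$, which lowers $\gamma$ for the whole layer. This leads to our question: *does the problem still determine the stepsizes at which SET-Adam settles, or can they depend on the history of the run?* The analysis in [2] assumes that the stepsizes are monotone in time and does not address the loop. We know of no earlier treatment of the question.

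We make three contributions.

(a) On the noisy quadratic model [10], we find the exact width, 22, at which SET-Adam becomes bistable. The result covers momentum and all three operations of the method (Theorem 1).

(b) For arbitrary Hessians, we find the exact width, 11, at which down-scaling destroys the uniqueness of the stationary preconditioner of [4] (Theorem 2).

(c) For wide layers, we analyse the stochastic iteration globally. With $p\le1$ it recovers from every disturbance of a stiff coordinate. With $p>1$ a single outlier can switch it to a much larger oscillation that lasts exponentially long (Theorem 3).

**Notations:** The *width* $n$ is the number of parameters in the layer. We write $v_i$ for an entry of a fixed vector and $\boldsymbol v_t[i]$ for an entry at time $t$. We set $\delta=1-\beta_2$ and $\kappa=(1-\beta_1)/(1+\beta_1)$. Unless stated otherwise, $\eta,\epsilon>0$, $p\ge0$ and $\beta_1,\tau\in[0,1)$.

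## II. Stationary States of SET-Adam

### A. Motivation: the sign of the feedback

Differentiating $\gamma$ gives

$$
\frac{\partial\log\gamma}{\partial\log v_i}=-p\rho_i,\qquad 
\rho_i=\frac{v_i^2}{\|\boldsymbol v\|_2^2}-\frac{v_i}{\|\boldsymbol v\|_1},\qquad \sum_i\rho_i=0 .\tag{3}
$$

Thus $\gamma v_i$ decreases in $v_i$ whenever $p\rho_i>1$.

For example, take $p=2$, $n=10^6$ and $\boldsymbol v=(x,1,\dots,1)$. The quantity $\gamma x$ rises to about $500$ at $x=10^3$, falls to about $4$ at $x=10^6$, and then grows like $x/n$. If the first coordinate needs $\gamma x\ge100$ to be stable, it can balance at $x\approx10^2$ or at $x\approx10^8$.

### B. Stationary states on noisy quadratics

In the noisy quadratic model,

$$
\boldsymbol g_t[i]=\lambda_i\boldsymbol\theta_{t-1}[i]+\boldsymbol\xi_t[i],\qquad\lambda_i>0,\tag{4}
$$

where the vectors $\boldsymbol\xi_t$ are i.i.d., bounded and centred, with coordinate variances $\sigma_i^2>0$. Different layers do not interact, so we consider one layer.

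Put $\ell_i=\eta\lambda_i/2$. If the stepsizes are frozen at $1/W(\boldsymbol v)$ and $W_i(\boldsymbol v)>\kappa\ell_i$, the mean of $\boldsymbol g_t[i]^2$ tends to

$$
\Phi_i(\boldsymbol v)=\sigma_i^2\Big(1+\frac{\ell_i}{W_i(\boldsymbol v)-\kappa\ell_i}\Big).
$$

This standard formula also follows from (8) below. We call $\boldsymbol v$ a *stationary state* if it reproduces itself in this way. Equivalently, for all $i$,

$$
v_i>\sigma_i^2,\qquad W_i(\boldsymbol v)=D_i(v_i):=\ell_i\Big(\kappa+\frac{\sigma_i^2}{v_i-\sigma_i^2}\Big).\tag{5}
$$

The state is *stable* if $W$ is smooth near it and all eigenvalues of the Jacobian of $\Phi(\boldsymbol v)-\boldsymbol v$ have negative real part. For Adam, each equation in (5) sets an increasing function of $v_i$ equal to a decreasing one, and there is exactly one stationary state.

The next lemma ties these notions to the iteration (1). Its proof uses the corrector method of stochastic approximation [11]. The frozen warm-up in part (b) is of the kind considered in [12].

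**Lemma 1.** *Fix the problem (4) and all hyperparameters except $\beta_2$. Let $\boldsymbol v^*\in(0,\infty)^n$ and $t_0\ge\delta^{-2}$.*

*(a) If $\boldsymbol v^*$ is not stationary, there is $r>0$ for which the probability that $\|\hat{\boldsymbol v}_t-\boldsymbol v^*\|_2\le r$ throughout $[t_0,t_0+\delta^{-2}]$ tends to zero as $\delta\to0$. This holds uniformly in $t_0$ and in the history up to $t_0$.*

*(b) Let $\boldsymbol v^*$ be a stable stationary state. Start from $\boldsymbol\theta_0[i]=(v_i^*-\sigma_i^2)^{1/2}/\lambda_i$, and keep $\boldsymbol\theta$ frozen up to time $t_0$ while the momenta warm up. For each $r>0$ there is $c>0$ such that, for all small $\delta$, with probability at least $1-e^{-c/\delta}$,*

$$
\|\hat{\boldsymbol v}_t-\boldsymbol v^*\|_2\le r\qquad\text{for all }t_0\le t\le t_0+e^{c/\delta}.
$$

*Proof.* See Appendix A. ∎

### C. Critical width on noisy quadratics

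**Theorem 1.** *Fix any $\eta,\epsilon,\beta_1$, and let $p=2$ and $\tau=1/2$.*

*(a) If $n\le21$, every problem (4) has exactly one stationary state.*

*(b) If $n\ge22$, there is a nonempty open set of parameters $(\boldsymbol\lambda,\boldsymbol\sigma)$ with at least two stable stationary states.*

*For general $p$ and $\tau$, uniqueness holds at every width if $p\le1$. If $p>1$, the conclusion of (b) holds for all large $n$.*

*Proof.* See Appendix B. ∎

**Remark 1.** By Lemma 1, a layer of width at most 21 has at most one point near which its second momentum can rest as $\beta_2\to1$. From width 22 on, two runs with the same problem and the same schedule can keep different stepsizes for exponentially long. For $p=4$, the proof gives two stable states already for every $n\ge5$.

### D. Critical width for arbitrary Hessians

We now isolate the down-scaling operation by setting $\epsilon=\tau=\beta_1=0$. Let $H\succeq0$ be a Hessian and $\bar{\boldsymbol g}$ a mean gradient, with $\bar g_i^2+H_{ii}>0$ for all $i$. Call $\boldsymbol v\in(0,\infty)^n$ an *edge state* if some $\Sigma\succeq0$ satisfies

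$$
\boldsymbol v=\bar{\boldsymbol g}^2+\operatorname{diag}(H\Sigma H),\qquad \eta H\preceq2P,\qquad(2P-\eta H)\Sigma=0,\tag{6}
$$

where $P=\operatorname{Diag}\big(\sqrt{\gamma(\boldsymbol v)\boldsymbol v}\big)$. Here $\Sigma$ is the covariance of the oscillation, which is confined to the marginally stable directions.

For $\gamma\equiv1$, these are the stationarity conditions of [4], and they determine $\boldsymbol v$ uniquely. They are obtained in [4] by a time-averaging argument. We take them as the definition, and the next theorem is a statement about these equations.

**Theorem 2.** *Let $p=2$. If $n\le10$, every triple $(H,\bar{\boldsymbol g},\eta)$ has exactly one edge state. If $n\ge11$, some triple with $H$ of rank one has at least three. For any $p>0$, three edge states occur at all sufficiently large widths.*

*Proof.* See Appendix C. ∎

## III. Recovery from an Outlier in Wide Layers

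We return to the full iteration (1)–(2) with constant $\eta$ and no warm-up. Fix $b\ge1$. Suppose the first coordinate has gradient

$$
\boldsymbol g_t[1]=\lambda\boldsymbol\theta_{t-1}[1]+\xi_t,\qquad\lambda>0,
$$

where $\xi_t$ is independent of the past, has mean zero and variance one, and satisfies $|\xi_t|\le b$. The other gradients are arbitrary, subject only to $b^{-2}\le\hat{\boldsymbol v}_t[i]\le b^2$ for $i\ge2$.

Write $\Lambda=\eta\lambda$, and let $x_t=\hat{\boldsymbol v}_t[1]$ be the running mean square of the first gradient. A *disturbance* replaces $\boldsymbol g_t[1]$ by arbitrary values up to a time $t_0\ge1$.

**Theorem 3.** *Let $\max(\beta_1,\frac12)\le\beta_2<1$ and $\epsilon\le1$. There is a constant $C$, depending only on $(\beta_1,\tau,b,p)$, such that the following hold whenever $C\le\Lambda^2\le\sqrt n/C$.*

*(a) If there is no disturbance and $|\boldsymbol\theta_0[1]|\le\eta$, then $x_t\le C\Lambda^2$ for all $t$ and every realisation of the noise.*

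*(b) Let $p\le1$. After any disturbance, $x_t\le C\Lambda^2$ for all large $t$ and every realisation of the noise.*

*(c) Let $p>1$, $\Lambda^2\ge Cn^{1-p/2}$ and $n\le e^{1/\delta}$. After any disturbance that leaves $\boldsymbol v_{t_0}[1]\ge n^{p/2}\Lambda^2$, with probability at least $1-e^{-1/\delta}$,*

$$
x_t\ge n^{p/2}\Lambda^2/C\qquad\text{for all }t_0\le t\le t_0+e^{1/\delta}.
$$

*Proof.* See Appendix D. ∎

**Remark 2.** Since $C$ does not depend on $n$ or $\delta$, the conditions of (c) can be met for every $p>1$. For SET-Adam they cover a range of $\eta$ whose endpoints differ by a factor of order $n^{1/4}$. In this range, one gradient of size $\Lambda\sqrt{n/\delta}$ moves the run from regime (a) to regime (c). By (13) below, every other stepsize in the layer is then multiplied by a factor of order $\min(\sqrt n,1/\sqrt\epsilon)$. Parts (a) and (b) also hold for Adam, because $\sqrt x+\epsilon$ and $\sqrt{x+\epsilon^2}$ agree up to a factor $\sqrt2$.

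## IV. Conclusions

Down-scaling can turn the negative feedback of Adam into positive feedback, so that the stepsizes depend on the history of the run. The smallest width with several stationary states is 22 for SET-Adam on noisy quadratics. It is 11 for down-scaling alone with an arbitrary Hessian.

Replacing $\cos^2$ by $\cos$ removes the effect for diagonal Hessians, and no larger exponent does so at all widths. For general Hessians no positive exponent is safe at all widths.

We have not shown that the iteration always converges to the unique state when $n\le21$. We have also not measured how often the second state is reached in the training of deep networks.

## Appendix A: Proof of Lemma 1

Fix a coordinate and drop its index. Write $\beta=\beta_1$, $\bar\beta=1-\beta$ and $h_t=\lambda\theta_{t-1}$. Then

$$
m_t=\beta m_{t-1}+\bar\beta(h_t+\xi_t),\qquad h_{t+1}=h_t-a_tm_t,\qquad a_t=\frac{\eta\lambda}{(1-\beta^t)W(\hat{\boldsymbol v}_t)}.\tag{7}
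$$

If $\beta_1\le\beta_2$, Jensen's inequality gives $m_t^2\le v_t/\delta$. Clearly $g_t^2\le v_t/\delta$ as well. For $t\ge\delta^{-2}$, both bias corrections are $1+O(\delta)$.

**An energy identity.** For $a>0$ define $Q_a(h,m)=q_0h^2+2q_1\beta hm+q_2\beta^2m^2$, where

$$
q_2=\bar\beta^{-2},\qquad q_1=q_2(\kappa-\bar\beta/a),\qquad q_0=\bar\beta(q_2-q_1)/a .
$$

These values give $Q_a(h-am',m')=q_0h^2+2(q_1-\bar\beta q_2)hm'+q_2m'^2$. Substituting $m'=m_t$ from (7), we obtain

$$
Q_a(h_t-am_t,m_t)-Q_a(h_t,m_{t-1})=\xi_t^2-\Big(\frac2a-\kappa\Big)h_t^2+\xi_tL_a(h_t,m_{t-1}),\tag{8}
$$

where $L_a$ is linear. Put $a(\boldsymbol v)=\eta\lambda/W(\boldsymbol v)$, so that $2/a(\boldsymbol v)=W(\boldsymbol v)/\ell$.

**Part (a).** Let $T=\lfloor\delta^{-2}\rfloor$, and let $\langle\cdot\rangle$ denote the average over $t_0<t\le t_0+T$. The implicit constants below are uniform over small $r$ and $\delta$.

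On the event in question, summing $\delta g_t^2=v_t-v_{t-1}+\delta v_{t-1}$ gives $\langle g_t^2\rangle=v^*+O(r+\delta)$. Since $m_t^2\le\beta m_{t-1}^2+\bar\beta g_t^2$ and $m_{t_0}^2=O(1/\delta)$, we also have $\langle h_t^2+m_{t-1}^2\rangle\le C'$ for a constant $C'$.

Consider the martingales with increments $\xi_th_t$, $\xi_tm_{t-1}$ and $\xi_t^2-\sigma^2$. Stop them before the predictable sum $\sum(h_t^2+m_{t-1}^2)$ exceeds $C'T$. Their variances are $O(T)$, so they are $O(T\sqrt\delta)$ outside an event of probability $O(\delta)$.

Now average (8) with $a=a(\boldsymbol v^*)$. Replacing $a$ by $a_t$ inside the first argument costs $O(r+\delta)$. The sum then telescopes, and its boundary terms contribute $O(1/(\delta T))$. Hence

$$
\langle h_t^2\rangle=v^*-\sigma^2+O(r+\sqrt\delta),\qquad (2/a-\kappa)\langle h_t^2\rangle=\sigma^2+O(r+\sqrt\delta).
$$

If $\boldsymbol v^*$ is not stationary, some coordinate has $v^*<\sigma^2$ or $(2/a-\kappa)(v^*-\sigma^2)\ne\sigma^2$. Either case contradicts the last display when $r$ and $\delta$ are small. The event therefore has probability $O(\delta)$.

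**Part (b).** We may decrease $r$. During the warm-up the gradients are bounded and i.i.d. with mean square $\boldsymbol v^*$. Thus $\boldsymbol m_{t_0}$ is bounded. By Hoeffding's inequality, $\boldsymbol v_{t_0}$ lies in any prescribed neighbourhood of $\boldsymbol v^*$ with probability $1-e^{-\Omega(1/\delta)}$.

With $a_t=a(\boldsymbol v^*)$, the linear part of (7) has trace $1+\beta-\bar\beta a$ and determinant $\beta$. By (5), $0<a<2/\kappa$, so its spectral radius is below one. It and all nearby matrices are therefore strict contractions in a common norm. By induction, as long as $\|\boldsymbol v_{t-1}-\boldsymbol v^*\|_2\le r$, the pairs $(h_{t+1},m_t)$ stay bounded and $\boldsymbol v_t-\boldsymbol v_{t-1}=O(\delta)$.

Define $\boldsymbol u_t$ coordinatewise by

$$
u_t=v_t+\delta\,\frac{Q_{a(\boldsymbol v_t)}(h_{t+1},m_t)}{2/a(\boldsymbol v_t)-\kappa}=v_t+O(\delta).
$$

Applying (8) with $a=a(\boldsymbol v_{t-1})=a_t+O(\delta)$ gives

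$$
\boldsymbol u_t=\boldsymbol u_{t-1}+\delta\big(\Phi(\boldsymbol u_{t-1})-\boldsymbol u_{t-1}\big)+\delta\boldsymbol M_t+O(\delta^2),
$$

where $\boldsymbol M_t$ is a bounded martingale difference.

By stability, the field $\Phi(\boldsymbol u)-\boldsymbol u$ has a strict quadratic Lyapunov function $E$ near $\boldsymbol v^*$. Choose $\omega>0$ so that $\{E\le3\omega\}$ lies within distance $r/2$ of $\boldsymbol v^*$. With the probability found above, $E(\boldsymbol u_{t_0})<\omega$.

On $\{\omega\le E\le3\omega\}$, the increments of $E(\boldsymbol u_t)$ are $O(\delta)$ and have conditional mean at most $-c'\delta$ for some $c'>0$. So $\exp(c''E(\boldsymbol u_t)/\delta)$ is a supermartingale there for a small $c''>0$. Each excursion above $\omega$ thus reaches $3\omega$ with probability at most $e^{-c''\omega/\delta}$. A union bound over $e^{c/\delta}$ excursions, with $c$ small, completes the proof. ∎

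## Appendix B: Proof of Theorem 1

For a set $A$ of coordinates write $\rho(A)=\sum_{i\in A}\rho_i$.

**Lemma 2.** *If $\boldsymbol v>0$ and $\rho(A)\ge\frac12$, then*

$$
\frac{(\sum_{i\notin A}v_i)^2}{\sum_{i\notin A}v_i^2}\ge(9+6\sqrt3)\,e^{4\rho(A)-2}.
$$

*Since $9+6\sqrt3>19.39$, it follows that $\rho(A)<\frac12$ whenever $A$ omits at most 19 coordinates.*

*Proof.* Let $y=\sum_{i\in A}v_i/\|\boldsymbol v\|_1$ and $O(s)=s/(1-s)$. The hypothesis forces $0<y<\frac12$, so $o=O(y)\in(0,1)$. Denote the left side by $N$. Since $\sum_Av_i^2\le(\sum_Av_i)^2$ and $(\log O)'\ge4$,

$$
No^2\ge O\big(y+\rho(A)\big)\ge O\big(y+\tfrac12\big)e^{4\rho(A)-2}=\frac{1+3o}{1-o}\,e^{4\rho(A)-2}.
$$

The function $(1+3o)/(o^2(1-o))$ has minimum $9+6\sqrt3$, attained at $o=1/\sqrt3$. The last claim follows from the Cauchy–Schwarz inequality. ∎

**Reduction to one equation.** Replace $\gamma(\boldsymbol v)$ in (2) by a free number $\Gamma>0$. Then (5) reads

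$$
w_i-D_i(v_i)=\tau\mu,\qquad w_i=\sqrt{\Gamma v_i+\epsilon},\qquad\mu=\min_iw_i .
$$

The left side of the first equation is an increasing diffeomorphism of $v_i\in(\sigma_i^2,\infty)$ onto $\mathbb R$. It defines a smooth function $w_i(\Gamma,\mu)$ with $0\le\partial_\mu w_i\le\tau<1$. Hence $w_i(\Gamma,\mu)=\mu$ has a unique smooth solution $\mu_i(\Gamma)$, and the third equation holds exactly when $\mu=\min_i\mu_i(\Gamma)$.

We thus obtain a unique solution $\boldsymbol v(\Gamma)$, which is continuous and has right derivatives. The stationary states correspond to the zeros of

$$
\chi(\Gamma)=\log\gamma(\boldsymbol v(\Gamma))-\log\Gamma .
$$

A zero exists because $n^{-p/2}\le\gamma\le1$.

Fix $\Gamma$. Let $e_i$ be the right derivative of $\log(\Gamma v_i)$ with respect to $\log\Gamma$. Let $k$ be an index at which $\mu_k$ matches $\mu$ in value and right derivative, so that $v_k=\min_iv_i$. Put $c_i=\Gamma v_i/(2w_i)$ and $d_i=-v_iD_i'(v_i)>0$. Differentiation gives

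$$
(c_i+d_i)e_i=d_i+\tau c_ke_k .
$$

Taking $i=k$ shows that $0<e_k<1$. For any $i$, the number $e_i$ is a weighted mean of $1$ and $\tau e_kc_k/c_i$. Since $v_k/v_i\le c_k/c_i\le1$,

$$
\tau e_k\,v_k/v_i\le e_i\le1.\tag{9}
$$

By (3), the right derivative of $\chi$ with respect to $\log\Gamma$ is $pZ-1$, where $Z=-\sum_i\rho_ie_i$. Uniqueness follows if $pZ<1$ for every $\Gamma$.

**Uniqueness.** Let $A=\{i:\rho_i>0\}$. Since $0\le e_i\le1$, we have $Z\le\rho(A)<1$. This settles $p\le1$.

Now let $p=2$, $\tau=\frac12$ and $n\le21$. We need $Z<\frac12$. This is clear if $A$ is empty. By Lemma 2, the only remaining case is $n=21$ with $A$ a singleton, say $A=\{1\}$. Then $v_1$ is the strictly largest entry, so $k\ne1$, and (9) gives

$$
Z\le(1-e_k)\,\rho(\{1,k\})+e_k\,\rho_1\Big(1-\frac{v_k}{2v_1}\Big).
$$

Lemma 2 gives $\rho(\{1,k\})<\frac12$. It remains to exclude $\rho_1(1-v_k/(2v_1))\ge\frac12$.

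Suppose this inequality holds, and put $u=v_k/\sum_{i\ge2}v_i$. As $\rho_1>\frac12$, we have $v_1<\sum_{i\ge2}v_i$. Hence $v_k/v_1>u$ and $\rho_1\ge\frac12+\frac u4$. Apply Lemma 2 to $\{1\}$, and the Cauchy–Schwarz inequality to the 19 coordinates outside $\{1,k\}$:

$$
19.39\,(1+u)\le\frac{(\sum_{i\ge2}v_i)^2}{\sum_{i\ge2}v_i^2}\le\frac1{u^2+(1-u)^2/19}=\frac{19}{1-2u+20u^2}.
$$

However, $(1+u)(1-2u+20u^2)\ge1-u+18u^2\ge71/72$, and $19.39\cdot71/72>19$. This contradiction proves (a).

**Two stable states.** Suppose that an integer $N$ and a number $x>0$ satisfy

$$
p\Big(\frac{x^2}{x^2+N}-\frac{x}{x+N}\Big)>1.\tag{10}
$$

For $p=2$ take $(N,x)=(20,11)$, where the bracket equals $2200/4371$. For $p=4$ take $(N,x)=(3,4)$. For any $p>1$ take $x=N^{3/4}$ with $N$ large. We show that (10) yields two stable states for every $n\ge N+2$ and every $\tau$.

Start with $\ell_i=0$ for $i\ge2$, so that $\Phi_i\equiv\sigma_i^2$. Give $N$ of these coordinates variance one and the others variance zero. Let

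$$
U(x)=W_1(x,\sigma_2^2,\dots,\sigma_n^2)=\sqrt{\gamma x+\epsilon}-\tau\sqrt\epsilon .
$$

This function is smallest at $0$ and tends to infinity. By (3) and (10), it strictly decreases somewhere. So there are $\ell_1>0$ and $0<x_1<x_2<x_3<x_4$ at which $U-\kappa\ell_1$ has signs $-,+,-,+$.

Replace the zero variances by small distinct positive numbers, and take $\sigma_1^2>0$ small. Then $U-D_1$ has the same four signs. Moreover, $W$ is smooth near the points considered for $x\in[x_1,x_4]$, since its minimum is attained at a single coordinate.

By Sard's theorem applied to $U/(D_1/\ell_1)$, a small change of $\ell_1$ makes all zeros of $U-D_1$ in $[x_1,x_4]$ simple. Each of $(x_1,x_2)$ and $(x_3,x_4)$ then contains a zero with positive derivative. Near these zeros,

$$
\Phi_1-x=-\frac{x-\sigma_1^2}{U-\kappa\ell_1}\,(U-D_1),
$$

and the fraction is positive. The Jacobian of $\Phi(\boldsymbol v)-\boldsymbol v$ is therefore triangular with negative diagonal at both points.

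By the implicit function theorem, both solutions persist and stay stable under all small changes of $(\boldsymbol\lambda,\boldsymbol\sigma)$. This includes an open set on which every $\lambda_i$ is positive. ∎

## Appendix C: Proof of Theorem 2

**Lemma 3.** *If $n\le10$ and $\boldsymbol v>0$, then*

$$
G(\boldsymbol v):=\Big(\sum_i\sqrt{v_i}\Big)^{1/2}\Big(\sum_i\frac{\rho_i^2}{\sqrt{v_i}}\Big)^{1/2}<1 .
$$

*Proof.* Since $G$ is scale invariant, we may assume $\|\boldsymbol v\|_2^2=\|\boldsymbol v\|_1=S$. Then $\rho_i=v_i(v_i-1)/S$ and $\sum_iv_i(1-v_i)=0$. For every real $\nu$, the inequality of arithmetic and geometric means gives $2S(G-1)\le\sum_i\varphi_\nu(v_i)$, where

$$
\varphi_\nu(y)=\tfrac34\sqrt y+\tfrac43y^{3/2}(y-1)^2-2y+\nu y(1-y).
$$

Let $v_1$ be the largest entry. Then $v_1\ge1$ and $v_1(v_1-1)=\sum_{i\ge2}v_i(1-v_i)\le9/4$, so $v_1<2.1$.

On $[0,1]$ we use the bounds $\sqrt y(1-y)^2<0.3$, $\;y(1-y)^2\le4/27$ and $\sqrt y\le0.27+y/1.08$. They give

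$$
\begin{aligned}
\varphi_{1/2}(y)&\le0.75\sqrt y-1.1y<0.13,\\
\varphi_{8/3}(y)&\le0.95\sqrt y+\tfrac23y-\tfrac83y^2\le0.2565+1.55y-\tfrac83y^2<0.482 .
\end{aligned}
$$

For $y\ge1$, the second derivative

$$
\varphi_\nu''(y)=\frac{35y^2-30y+3}{3\sqrt y}-\frac3{16y^{3/2}}-2\nu
$$

is increasing. It is positive at $y=1$ for $\nu=\frac12$, and at $y=1.8$ for $\nu=\frac83$. By convexity and evaluation at the endpoints,

$$
\varphi_{1/2}\le-1.25\ \text{ on }[1,1.8],\qquad\varphi_{8/3}\le-4.36\ \text{ on }[1.8,2.1].
$$

Also $\varphi_{8/3}\le\varphi_{1/2}<0$ on $[1,1.8]$.

If $v_1\le1.8$, then $\sum_i\varphi_{1/2}(v_i)\le-1.25+9(0.13)<0$. Otherwise $\sum_i\varphi_{8/3}(v_i)\le-4.36+9(0.482)<0$. ∎

**A frozen factor.** Replace $\gamma(\boldsymbol v)$ in (6) by a number $\Gamma>0$, and write $P=\operatorname{Diag}(\boldsymbol w)$. Following [4], minimise $\sum_i(w_i+\Gamma\bar g_i^2/w_i)$ subject to $P\succeq\eta H/2$.

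A positive minimiser exists because $\bar g_i^2+H_{ii}>0$, and Slater's condition holds. Hence there is $Y\succeq0$ with $Y_{ii}=1-\Gamma\bar g_i^2/w_i^2$ and $(2P-\eta H)Y=0$. Then $\boldsymbol v=\boldsymbol w^2/\Gamma$ and $\Sigma=\eta^2Y/(4\Gamma)$ solve the frozen system.

**Comparison of two solutions.** Take any solutions for $\Gamma$ and for $\Gamma'=\Gamma e^\Delta$, and mark the second with primes. The constraint $\eta H\preceq2P'$ implies $\eta HP'^{-1}H\preceq2H$. Together with $\eta H\Sigma=2P\Sigma$, this gives

$$
\eta\operatorname{tr}(P'^{-1}H\Sigma H)\le2\operatorname{tr}(\Sigma H)=\eta\operatorname{tr}(P^{-1}H\Sigma H).
$$

Exchanging the two solutions and adding, we get $\sum_i(v_i'-v_i)(1/w_i-1/w_i')\le0$. With $z_i=2\log(w_i'/w_i)$, this reads

$$
\sum_iw_i\big(e^{z_i-\Delta}-1\big)\big(1-e^{-z_i/2}\big)\le0.\tag{11}
$$

For $\Delta=0$, (11) forces $\boldsymbol z=\boldsymbol 0$. The frozen system therefore has a unique solution $\boldsymbol v(\Gamma)$.

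Now fix $\Gamma$ and let $\Delta\to0$. A term in (11) is negative only if $z_i$ lies between $0$ and $\Delta$, and it is then $O(\Delta^2)$. If $|z_i|\ge2|\Delta|$, the term is at least a positive constant times $\min(z_i^2,1)$. Hence $\boldsymbol z=O(\Delta)$. In particular $\boldsymbol v(\Gamma)$ is continuous, and expanding (11) gives

$$
\sum_iw_i\Big(z_i-\frac\Delta2\Big)^2\le\frac{\Delta^2}4\sum_iw_i+O(|\Delta|^3).
$$

Since $w_i$ is proportional to $\sqrt{v_i}$, formula (3) and the Cauchy–Schwarz inequality yield

$$
\log\frac{\gamma(\boldsymbol v')}{\gamma(\boldsymbol v)}=-2\sum_i\rho_i\Big(z_i-\frac\Delta2\Big)+O(\Delta^2)\le G(\boldsymbol v)|\Delta|+O(\Delta^2).
$$

For $n\le10$, Lemma 3 shows that the continuous function $\log\gamma(\boldsymbol v(\Gamma))-\log\Gamma$ has negative upper right derivative everywhere. It is strictly decreasing, and it has a zero because $1/n\le\gamma\le1$. This gives exactly one edge state.

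**Three edge states.** Let $n=N+1$, $x>0$ and $0<s<1$. Take $H=\boldsymbol u\boldsymbol u^\top$, with

$$
\boldsymbol u^2=(x,s,\dots,s),\qquad\bar{\boldsymbol g}^2=(0,1-s,\dots,1-s).
$$

For $\mu>0$ put $\boldsymbol v=\bar{\boldsymbol g}^2+\mu\boldsymbol u^2$ and $R(\mu)=\boldsymbol u^\top P^{-1}\boldsymbol u$. If $\eta R(\mu)=2$, then (6) holds with $\Sigma$ a positive multiple of $P^{-1}\boldsymbol u\boldsymbol u^\top P^{-1}$.

The function $R$ tends to infinity at $0$ and to zero at infinity. So if $R'(1)>0$, the stepsize $\eta=2/R(1)$ has at least three edge states. By (3),

$$
\frac{2R'(1)}{R(1)}=p(1-s)\Big(\frac{x^2}{x^2+N}-\frac x{x+N}\Big)-\frac{\sqrt x+Ns^2}{\sqrt x+Ns}.\tag{12}
$$

For $p=2$, $N=10$, $x=25/4$ and $s=1/6$, the right side equals $\frac53\cdot\frac{840}{2041}-\frac23>0$. This settles $n=11$.

For $n>11$, add coordinates with $u_i=0$ and small $\bar g_i\ne0$. In the limit $\bar g_i\to0$ they only multiply $R$ by a constant, so three crossings of a level persist.

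Finally, let $p>0$ and $x=\sqrt N$. As $N\to\infty$, the right side of (12) tends to $p(1-s)/2-s$, which is positive for small $s$. ∎

## Appendix D: Proof of Theorem 3

We use (7) for the first coordinate. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $(\beta_1,\tau,b,p)$. We choose $C$ last, large enough for all the requirements below.

The assumption on the other coordinates gives $\cos^2(\angle\hat{\boldsymbol v}_t\boldsymbol 1)\asymp(x_t+n)^2/(n(x_t^2+n))$. Also $(1-\tau)w_i\le W_i\le w_i$. Writing $\gamma_t=\gamma(\hat{\boldsymbol v}_t)$, we obtain

$$
\cos(\angle\hat{\boldsymbol v}_t\boldsymbol 1)\asymp
\begin{cases}1,&x_t\le\sqrt n,\\ \sqrt n/x_t,&\sqrt n\le x_t\le n,\\ n^{-1/2},&x_t\ge n,\end{cases}
\qquad a_t\asymp\frac{\Lambda}{\sqrt{\gamma_tx_t+\epsilon}}.\tag{13}
$$

**Contraction at small gain.** Put $e_t=m_{t-1}-h_t$ and $\zeta_t=\beta e_t+\bar\beta\xi_t$. Then

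$$
h_{t+1}=(1-a_t)h_t-a_t\zeta_t,\qquad e_{t+1}=a_th_t+(1+a_t)\zeta_t .
$$

Let $N_t=\max(|h_t|,2|e_t|,8b)$. If $a_t\le\bar\beta/8$, these equations give

$$
|h_{t+1}|\le(1-a_t/2)N_t+a_tb,\qquad 2|e_{t+1}|\le(1-5\bar\beta/8)N_t+4\bar\beta b .
$$

Consequently,

$$
N_{t+1}-8b\le(1-a_t/2)(N_t-8b).\tag{14}
$$

By (13), we can fix $C_1\ge200b^2$ so that, with $V=C_1\Lambda^2$, we have $a_t\le\bar\beta/8$ whenever $V<x_t\le\sqrt n$. If $p\le1$, then $\gamma_tx_t\gtrsim\min(x_t,\sqrt n)$, so we can arrange the same bound for all $x_t>V$.

**Part (a).** We claim that there is a constant $C_2\ge C_1$ such that, for $C\ge C_2$,

$$
x_s\le V\quad\Longrightarrow\quad x_t\le C_2\Lambda^2\ \text{ for all }t\ge s.\tag{15}
$$

Part (a) follows, because $x_1\le(\Lambda+b)^2\le V$.

Suppose (15) fails. Let $t$ be the first violation, and move $s$ forward to the last time before $t$ with $x_s\le V$. Write $x_j=(1-\delta_j)x_{j-1}+\delta_jg_j^2$, where $\delta_j=\delta/(1-\beta_2^j)\le1$ decreases in $j$.

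At time $s$ we have $g_s^2,m_s^2\le x_s/\delta_s$ and $\gamma_s\asymp1$. Hence $a_s|m_s|\lesssim\Lambda/\sqrt{\delta_s}$ and $N_{s+1}^2\lesssim V/\delta_s$.

For $s<j<t$ we have $V<x_j\le C_2\Lambda^2\le\sqrt n$. So (14) applies with $a_j\gtrsim C_2^{-1/2}$, and

$$
\sum_{j=s+1}^t(N_j-8b)^2\lesssim\sqrt{C_2}\,V/\delta_s .
$$

Since $|g_j|\le(N_j-8b)+9b$,

$$
x_t\le V+162b^2+2\delta_s\sum_{j=s+1}^t(N_j-8b)^2\lesssim C_1\sqrt{C_2}\,\Lambda^2 .
$$

The hidden constant does not depend on $C_2$. For large $C_2$ this contradicts $x_t>C_2\Lambda^2$, which proves (15).

**Part (b).** Suppose $x_t>V$ for all $t>t_0$. Then (14) holds at all these times, so $N_t$ and $x_t$ are bounded. Hence $a_t$ is bounded away from zero and $N_t\to8b$. This gives $\limsup x_t\le81b^2<V$, a contradiction. So $x_s\le V$ for some $s>t_0$, and (15) applies.

**Part (c).** Put $X=n^{p/2}\Lambda^2$. By (13), there is a constant $c_1\le\frac12$ such that, for large $C$,

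$$
\bar\beta a_t\ge6+4b\qquad\text{whenever }n\le x_t\le c_1X .
$$

Let $L$ be a constant to be chosen. Set $K=\lfloor L/\delta\rfloor$, $c_2=c_1e^{-2L}/2$ and $I=[c_2X,c_1X]$. Taking $C\ge1/c_2$ ensures $c_2X\ge n$.

*A downward crossing of $I$ takes at least $K$ steps.* Suppose $x_t$ falls below $c_2X$ for the first time after $t_0$. Let $s\ge t_0$ be the last earlier time with $x_s>c_1X$. Then $\beta_2^{s+1-t_0}X\le x_{s+1}\le X/2$, so $\beta_2^s\le\frac12$ and $v_s\ge c_1X/2$. Since $\beta_2\ge e^{-2\delta}$, we get $x_{s+j}\ge\beta_2^jv_s\ge c_2X$ for $j\le K$. Thus

$$
x_{s+1},\dots,x_{s+K}\in I.\tag{16}
$$

*The event (16) is unlikely.* Fix $s\ge t_0$. For $t>t_0$, (7) gives

$$
m_{t+1}=(1+\beta-\bar\beta a_t)m_t-\beta m_{t-1}+\bar\beta(\xi_{t+1}-\xi_t).
$$

Let $y_t=|m_t|/\bar\beta$. When $x_t\in I$, it follows that $y_{t+1}\ge(4+4b)y_t-y_{t-1}-2b$.

Call $t$ *explosive* if $y_t\ge\frac12\max(y_{t-1},1)$. If $t$ is explosive and $x_t\in I$, then $y_{t+1}\ge2y_t$, and $t+1$ is explosive too. On the other hand, $x_t\in I$ implies $y_t\le M:=\sqrt{X/\delta}/\bar\beta$.

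Put $J=\lceil\log_2M\rceil+2$. On the event (16), no time in $[s+1,s+K-J]$ is explosive, since $J$ doublings would exceed $M$. Hence $y_t<\frac12\max(y_{t-1},1)$ on this interval. Starting from $y_{s+1}\le M$, we conclude that

$$
y_t<\tfrac12\qquad\text{for all }s+J<t\le s+K-J .
$$

Given the past, $y_t=|\xi_t+z|$ for a known number $z$. If $|z|\ge b+\frac12$, then $y_t\ge\frac12$ surely. Otherwise,

$$
1\le\mathbb E(\xi_t+z)^2\le\tfrac14+(2b+1)^2\,\mathbb P\big(y_t\ge\tfrac12\big).
$$

In both cases $y_t\ge\frac12$ has conditional probability at least $\pi_0=3/(4(2b+1)^2)$. So (16) has probability at most $(1-\pi_0)^{K-2J}$.

Since $X\le n^{(p+1)/2}$ and $n\le e^{1/\delta}$, we have $J\lesssim1/\delta$. Choose $L$ so that the last probability is at most $e^{-2/\delta}$. A union bound over the at most $e^{1/\delta}$ possible values of $s$ proves (c). ∎
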